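\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}

\title{The disaggregated integer L-shaped method for vehicle routing with heterogeneous log-concave demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the validity of the disaggregated integer L-shaped method for the vehicle routing problem with stochastic demands. Under the detour-to-depot policy, the method is exact when the recourse is monotonic. Monotonicity was known for five parametric families of demands, four of which require all customers to share a parameter. We prove it for independent log-concave demands, discrete or continuous, under an explicit condition that compares customers two at a time. The condition holds whatever the shapes of the distributions if the smallest mean is at least $2+\sqrt3$ times the largest standard deviation. It holds with no such restriction for gamma and truncated normal demands, and for Poisson and negative binomial demands, with shape parameters at least one. For any combination of binomial, Poisson, and log-concave negative binomial distributions, it is necessary and sufficient for the method to be exact on all instances. When it fails, a capacity reserve that does not grow with the length of the routes restores monotonicity. We also find the sharp threshold for normal demands, and confirm a conjecture of Kreimer and Dror for the class of log-concave distributions.
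\end{abstract}

\section{Introduction}

The integer L-shaped method \citep{laporte1993} solves a two-stage stochastic program by replacing its expected recourse cost with a variable that is bounded by cuts. In the vehicle routing problem with stochastic demands (VRPSD), the first stage plans the routes. Under the detour-to-depot (DTD) policy, the second stage pays for a round trip to the depot each time a vehicle runs short. \cite{parada2022} introduced the disaggregated integer L-shaped (DL-shaped) method for this problem. It uses one recourse variable per customer, and its cuts remain active in all the solutions that contain a given path or set of customers.

These cuts are valid under a monotonicity property: serving an additional customer earlier on a route must not make a later failure less likely. The property can fail, and checking it from its definition takes exponentially many comparisons. The scope of the method therefore depends on the distributions for which it has been proved. \cite{parada2022} proved it for five families. In each of them, all the demands are convolution powers of a single distribution. In particular, all the customers must have the same coefficient of dispersion $D_i=\sigma_i^2/\mu_i$, where $\mu_i$ and $\sigma_i^2$ are the mean and variance of the demand of customer $i$.

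This paper removes that restriction and replaces the parametric families by the class of log-concave distributions. We associate two numbers with each customer. The first, $\kappa_i$, measures how far its demand can push the mode of a sum above the mean. It is at most the reciprocal of the maximum of the density, and it is zero for many usual distributions. The second is $\gamma_i=\mu_i-D_i$ for continuous demands and $\gamma_i=\mu_i+1-D_i$ for discrete demands. Our main result, Proposition \ref{prop:main}, states that a set $S$ of customers with log-concave demands is monotonic for a vehicle of capacity $Q$ if
\[
\sum_{i\in S}\mu_i\le Q\ \text{ and }\ \max_{i\in S}\kappa_i\le\min_{j\in S}\gamma_j,
\qquad\text{or if}\qquad
\sum_{i\in S}\mu_i+\max_{i\in S}\kappa_i\le Q .
\]

Three further contributions complete this result. First, the expected capacity constraint alone suffices when the demands are sums of copies of one log-concave random variable (RV). Second, it also suffices for normal demands with $\sigma_i\le\mu_i$. Third, counterexamples show that the constants in the two conditions above and in the normal case are best possible. Table \ref{tab} compares these results with the earlier ones, all five of which they contain.

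\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Demands & \cite{parada2022} & This paper\\\hline
Gamma & integer shapes, common rate & real shapes $\ge1$, any rates\\
Negative binomial & common success probability & real shapes $\ge1$, any probabilities\\
Binomial & common success probability & $D_j-D_i\le\mu_j$ for all $i,j$ (sharp)\\
Poisson & any means & any means\\
The last three combined & not covered & $D_j-D_i\le\mu_j$ for all $i,j$ (sharp)\\
Normal & integer means, common $D\le1$ & $\sigma_i\le\mu_i$ (sharp)\\
Normal truncated at zero & not covered & any parameters\\
Log-concave, identical & the families above & always\\
Log-concave, arbitrary & not covered & $\min_i\mu_i\ge(2+\sqrt3)\max_i\sigma_i$\\\hline
\end{tabular}
\caption{Conditions for monotonicity when the expected demand of a route is at most $Q$}
\label{tab}
\end{table}

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:model} fixes the model. Section \ref{sec:mono} contains the monotonicity results and the counterexamples. Section \ref{sec:dl} draws their consequences for the DL-shaped method, and Section \ref{sec:conc} concludes.

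\section{Related literature}\label{sec:lit}

The monotonicity of failure probabilities was first studied for independent and identically distributed (i.i.d.) demands, by \cite{dror1987} and \cite{kreimer1990}. The latter showed, for several distributions, that the probability of first exceeding a threshold at the $j$-th term increases as long as the mean of the first $j$ terms does not exceed the threshold. They conjectured that this extends to a much larger family. \cite{parada2022} reached non-identical demands mainly by splitting each customer into i.i.d.\ pieces, which explains their common parameters. Their Propositions 4 to 8 are the results closest to ours.

Later work has clarified which property of the recourse function the cuts need. \cite{legault2025} showed that the DL-shaped reformulation is valid for every restriction on the number of routes if and only if the recourse is superadditive under path concatenation. They corrected the original validity proof for the DTD policy and established superadditivity for the optimal restocking policy. \cite{ota2025} characterized the validity of path cuts for a fixed fleet and tied each class of cuts to a disaggregation of the recourse. They also developed cuts for demands given by scenarios, a line continued in \cite{ota2026}. To our knowledge, the list of distributions for which the DTD recourse is known to be monotonic has not been extended beyond the five original families.

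Our approach reduces monotonicity to locating the mode of a sum of independent RVs. The mode of a unimodal distribution is within $\sqrt3$ standard deviations of its mean \citep{johnson1951}, but this bound grows with the number of terms. For sums of Bernoulli RVs, the distance is at most one \citep{darroch1964}. We need a bound of the second kind for general log-concave terms. To obtain it, we use three classical tools: the equilibrium distribution of renewal theory, the Stein kernel and its behavior under sums \citep{stein1986,cacoullos1989}, and the monotonicity of log-concave RVs conditioned on their sum \citep{efron1965}.

\section{Mathematical formulation}\label{sec:model}

Node $0$ is the depot, $N$ is the set of customers, and $c_{ij}\ge0$ is the cost of edge $(i,j)$. The demands $\xi_i$ are independent and non-negative, with means $\mu_i>0$. For $S\subseteq N$, we write $\xi(S)=\sum_{i\in S}\xi_i$ and $\mu(S)=\sum_{i\in S}\mu_i$. Vehicles have capacity $Q$. A path $p=(i_1,\dots,i_t)$ with customer set $N(p)$ is feasible if $\mu(N(p))\le\bar Q$. Unless a reserve is mentioned, $\bar Q=Q$, which is the standard model.

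A first-stage solution partitions $N$ into feasible paths, whose number may be prescribed, and joins their ends to the depot. It is encoded by its edge vector $x$. We let $x(p)$ and $x(S)$ be the sums of $x$ over the edges of $p$ and over the edges inside $S$. Every solution satisfies $x(S)\le|S|-m_S$, where $m_S=\lceil\mu(S)/\bar Q\rceil$.

If customer $b$ is served right after the customers of $\tilde S$, the $l$-th failure occurs at $b$ with probability
\begin{equation}\label{eq:F}
F_l(\tilde S,b)=\PP\big(\xi(\tilde S)+\xi_b>lQ\big)-\PP\big(\xi(\tilde S)>lQ\big).
\end{equation}
The expected recourse cost of $p$ in its given orientation is
\begin{equation}\label{eq:rec}
\cQ^1(p)=2\sum_{j=1}^t c_{0i_j}\sum_{l=1}^\infty F_l(\{i_1,\dots,i_{j-1}\},i_j).
\end{equation}
We denote by $\cQ(p)$ the smaller of the costs of the two orientations, and by $\cQ(x)$ the sum of $\cQ(p)$ over the paths of $x$. The VRPSD minimizes $\sum c_{ij}x_{ij}+\cQ(x)$. Normal demands are the one exception to non-negativity. For them, \eqref{eq:F} is taken as the definition of $F_l$, as in the numerical verification of \cite{parada2022}.

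We treat two settings at once. In the \emph{discrete} setting, $\eps=1$, all RVs and $Q$ are integer-valued, densities are mass functions, integrals are sums over integers, and $\nabla h(x)=h(x)-h(x-1)$. In the \emph{continuous} setting, $\eps=0$, the demands have densities, and $\nabla h=h'$. In both, $\nabla(gh)(x)=g(x)\nabla h(x)+h(x-\eps)\nabla g(x)$. The functions that we differentiate are continuous on their intervals of definition and locally Lipschitz in the interior. Their monotonicity thus follows from the sign of $\nabla$ almost everywhere.

\section{Monotonicity of the recourse function}\label{sec:mono}

This section first reduces monotonicity to a statement about a mode and develops the tools to prove it. The sufficient conditions come next, followed by the counterexamples.

\subsection{Definitions and an equivalent condition}

\begin{definition}[\citealp{parada2022}]
A set $S\subseteq N$ respects the monotonicity condition if
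\begin{equation}\label{eq:mono}
F_l(\tilde S\cup\{a\},b)\ge F_l(\tilde S,b)
\end{equation}
for all distinct $a,b\in S$, all $\tilde S\subseteq S\setminus\{a,b\}$, and all integers $l\ge1$. An instance has the monotonicity property if every $S$ with $\mu(S)\le\bar Q$ respects this condition.
\end{definition}

An RV $X$ with density $f$ is log-concave if $I=\{f>0\}$ is an interval, of integers or of reals, on which $\log f$ is concave. We use the upper semicontinuous version of $f$, which is continuous on $I$ and attains its maximum. The following facts are standard \citep{saumard2014}. All moments of $X$ are finite, the survival function $k(x)=\PP(X>x)$ is log-concave, sums of independent log-concave RVs are log-concave, and
\begin{equation}\label{eq:lc}
f(y)f(x+t)\le f(y+t)f(x)\qquad\text{for } y\le x,\ t\ge0 .
\end{equation}

\begin{definition}
Let $X$ be log-concave with mean $\mu$ and variance $\sigma^2$, and let $K(x)=\EE[(X-\mu)\mathbf 1\{X>x\}]$. The Stein kernel of $X$ is the function $\tau=K/f$ on $I$. Let $\delta(X)\in[0,\infty]$ be the least $d\ge0$ for which $\tau(x)+dx$ is non-decreasing on $I$, with $\delta(X)=\infty$ if there is none. We set
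\[
\omega(X)=\frac1{\max f},\qquad \kappa(X)=\min\{\delta(X),\omega(X)\},\qquad \gamma(X)=\mu+\eps-\frac{\sigma^2}{\mu},
\]
where $\gamma$ is defined for $X\ge0$ with $\mu>0$. We write $\kappa_i=\kappa(\xi_i)$ and $\gamma_i=\gamma(\xi_i)$.
\end{definition}

The function $K$ is non-negative, vanishes outside $I$, and satisfies $\nabla K=-(x-\mu)f$. Hence
\begin{equation}\label{eq:ode}
f(x)\nabla\tau(x)+\tau(x-\eps)\nabla f(x)=-(x-\mu)f(x).
\end{equation}

For $x\in I$, we will also use
\[
r(x)=\frac{\PP(X>x)}{f(x)},\quad R(x)=\frac{\PP(X\le x)}{f(x)},\quad \bar e(x)=\EE[X-x\mid X\ge x],\quad e(x)=\EE[x-X\mid X\le x],
\]
where an expectation conditioned on a null event is zero. At a mode, $R+r=\omega$. By \eqref{eq:lc}, $r$ is non-increasing and $R$ is non-decreasing. The first fact gives $\PP(X\ge x+t)/\PP(X\ge x)\le f(x+t)/f(x)$. Integrating over $t>0$, and arguing symmetrically on the left, we get
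\begin{equation}\label{eq:e}
\bar e(x)\le r(x),\qquad e(x)\le R(x)-\eps .
\end{equation}

When $X\ge0$ and $\mu>0$, its \emph{equilibrium RV} $X^*$ has the density $k(x)/\mu$ on $x\ge0$. It is log-concave, with mean $\mu^*=\EE[X(X-\eps)]/(2\mu)=\mu-\gamma(X)/2$. For $k(x)>0$, let
\[
m(x)=\int_{t\ge0}\frac{k(x+t)}{k(x)}\,dt=\EE[X-x\mid X>x],\qquad v(x)=\int_{t\ge0}t\,\frac{k(x+t)}{k(x)}\,dt .
\]
Since $k$ is log-concave, $m$ is non-increasing. Therefore
\begin{equation}\label{eq:v}
v(x)=\int_{t\ge0}\big(m(x+t)-\eps\big)\frac{k(x+t)}{k(x)}\,dt\le m(x)\big(m(x)-\eps\big),\qquad m(0)-\eps\le m(-\eps)-\eps=\mu .
\end{equation}
In particular $\mu^*=v(0)/m(0)\le\mu$, so that $\gamma(X)\ge0$.

\begin{proposition}\label{prop:red}
Suppose that the demands are log-concave, and let $f_T$ be the density of the independent sum $T=\xi(\tilde S)+\xi_a^*+\xi_b^*$. Then
\[
F_l(\tilde S\cup\{a\},b)-F_l(\tilde S,b)=-\mu_a\mu_b\,\nabla f_T(lQ).
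\]
\end{proposition}
\begin{proof}
If $W$ and $X\ge0$ are independent, conditioning on $W$ gives $\PP(W\le u<W+X)=\EE[X]f_{W+X^*}(u)$. Let $g$ be the density of $Z=\xi(\tilde S)+\xi_b^*$. Two applications of the identity with $X=\xi_b$ show that the left-hand side equals $\mu_b(\EE g(u-\xi_a)-g(u))$ at $u=lQ$. A third application gives $\mu_af_T(u)=\PP(Z\le u)-\PP(Z+\xi_a\le u)$, and so $\mu_a\nabla f_T(u)=g(u)-\EE g(u-\xi_a)$. In the continuous setting, this holds at every $u>0$, because both terms are continuous there.
\end{proof}

\subsection{Conditioning on the total demand}

By Proposition \ref{prop:red}, we must show that $f_T$ no longer rises at $lQ$. We do so by studying each term of a sum conditionally on a value at which the density of the sum is still rising.

Let $X$ and $Y$ be independent log-concave RVs with densities $f$ and $g$, and let $T=X+Y$. When $f_T(u)>0$, we denote by $\EE_u$ the expectation given $T=u$, under which $X$ has the density $\pi_u(x)=f(x)g(u-x)/f_T(u)$. Inequality \eqref{eq:lc} for $g$ gives
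\begin{equation}\label{eq:lr}
\pi_{u_1}(x)\pi_{u_0}(x')\le\pi_{u_0}(x)\pi_{u_1}(x')\qquad\text{for }u_0<u_1,\ x<x'.
\end{equation}
Thus $\EE_uh(X)$ is non-decreasing in $u$ whenever $h$ is non-decreasing \citep{efron1965}. Let $U_T$ be the set of points $u$ with $f_T(u)>0$ that do not exceed the smallest mode of $T$. By log-concavity, $f_T(u-t)<f_T(u)$ for $u\in U_T$ and $t>0$.

\begin{definition}
For $d\ge0$, a log-concave RV $X$ is $d$-regular if, for every such $Y$, the function $u\mapsto\EE_u[\tau(X)+dX]$ is non-decreasing on $U_T$.
\end{definition}

A $d$-regular RV is $d'$-regular for all $d'\ge d$, and $X$ is $d$-regular if $\delta(X)\le d$. However, $\delta(X)$ is sensitive to the far right tail of $X$. The next two propositions show that this tail has little influence on $U_T$.

\begin{proposition}\label{prop:tail}
For $u\in U_T$ and $x_1\in I$, we have $\EE_u(X-x_1)_+\le r(x_1)$. If $X=A^*$ for a log-concave RV $A\ge0$ with positive mean, then $\EE_uX<\EE A$.
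\end{proposition}
\begin{proof}
For $t>0$, inequality \eqref{eq:lc} gives
\[
\PP(X\ge x_1+t\mid T=u)=\int_{x\ge x_1}\frac{f(x+t)g(u-t-x)}{f_T(u)}\,dx\le\frac{f(x_1+t)}{f(x_1)}\cdot\frac{f_T(u-t)}{f_T(u)} .
\]
The last factor is less than one. Integrating over $t>0$ proves the first claim, with strict inequality if $r(x_1)>0$. For $X=A^*$ and $x_1=0$, the bound equals $m(0)-\eps$, computed for $A$. It is at most $\EE A$ by \eqref{eq:v}. Either this bound is zero or the inequality is strict, which proves the second claim.
\end{proof}

\begin{proposition}\label{prop:crit}
Let $X$ be log-concave, $d>0$, and $\bar z\in\mathbb R$. Suppose that $\varphi(x)=\tau(x)+d(x-\mu)$ is non-decreasing on $I\cap(-\infty,\mu+\bar z]$. Suppose also that some $x_1\in I$ and $\alpha,\beta\ge0$ satisfy
\begin{equation}\label{eq:crit}
\alpha-\beta=x_1+\eps-\mu,\qquad\tau(x_1)\le\alpha\beta,\qquad\beta\big(\alpha+r(x_1)\big)+d\big(x_1-\mu+r(x_1)\big)\le d\bar z .
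\end{equation}
Then $X$ is $d$-regular.
\end{proposition}
\begin{proof}
We first bound $\tau$ by an affine function. On $I\cap[x_1,\infty)$, let $H(x)=\beta(\alpha+x-x_1)f(x)-K(x)$. For $x>x_1$, the first condition of \eqref{eq:crit} gives
\[
\nabla H(x)=(\alpha+x-x_1-\eps)\,f(x)\left(1+\beta\,\frac{\nabla f(x)}{f(x)}\right).
\]
The first two factors are non-negative and the third is non-increasing. Hence $H$ is first non-decreasing and then non-increasing. Moreover $H(x_1)\ge0$, and $H\ge-K$, where $K$ vanishes or tends to zero at the right end of $I$. It follows that $H\ge0$. The last condition of \eqref{eq:crit} implies $x_1\le\mu+\bar z$, so $\varphi(x)\le\varphi(x_1)$ for $x\le x_1$. Together, these facts give
\begin{equation}\label{eq:aff}
\varphi(x)\le\alpha\beta+d(x_1-\mu)+(\beta+d)(x-x_1)_+\qquad\text{for all }x\in I .
\end{equation}
Let $C=d\bar z$. Since $\tau\ge0$, we have $\varphi\ge C$ to the right of $\mu+\bar z$. Thus $\min\{\varphi,C\}$ is non-decreasing on all of $I$.

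Now fix $u_0<u_1$ in $U_T$ for which the two conditional distributions differ. Let $\nu_+$ and $\nu_-$ be the probability densities proportional to $(\pi_{u_0}-\pi_{u_1})_+$ and $(\pi_{u_1}-\pi_{u_0})_+$. Their normalizing constants are equal, so we must show that $\int\varphi\nu_+\le\int\varphi\nu_-$.

By \eqref{eq:lr}, the ratio $\nu_+/\pi_{u_0}$ is non-increasing where $\pi_{u_0}>0$. Hence $\nu_+$ is stochastically smaller than $\pi_{u_0}$, and Proposition \ref{prop:tail} gives $\int(x-x_1)_+\nu_+\le r(x_1)$. By \eqref{eq:aff} and \eqref{eq:crit}, we obtain $\int\varphi\nu_+\le C$.

Let $c\le C$ be the supremum of $\min\{\varphi,C\}$ on $\{\nu_+>0\}$. If $c<C$, then $\varphi\le c$ on this set. Thus $\int\varphi\nu_+\le c$ whether $c<C$ or $c=C$. By \eqref{eq:lr} again, $\{\nu_->0\}$ lies entirely to the right of $\{\nu_+>0\}$. Therefore $\varphi\ge c$ on $\{\nu_->0\}$, and $\int\varphi\nu_-\ge c$.
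\end{proof}

We apply this criterion first to a demand, and then to its equilibrium RV.

\begin{proposition}\label{prop:reg}
Every log-concave RV $X$ is $\kappa(X)$-regular.
\end{proposition}
\begin{proof}
It suffices to show that $X$ is $\omega$-regular. We use Proposition \ref{prop:crit} with $d=\bar z=\omega$. Let $\hat x$ be a mode.

Where $\nabla f(x)\le0$, equation \eqref{eq:ode} gives $\nabla\tau(x)\ge-(x-\mu)$, which is at least $-\omega$ for $x\le\mu+\omega$. Where $\nabla f(x)>0$, we have $x\le\hat x$. Write $\tau=R\chi$ with $\chi(x)=\mu-x+e(x)=\mu-\EE[X\mid X\le x]\ge0$. A direct computation gives $R(x)\nabla\chi(x)=-\eps-e(x-\eps)$. Since $R$ is non-decreasing, \eqref{eq:e} yields
\[
\nabla\tau(x)\ge R(x)\nabla\chi(x)\ge-R(x-\eps)\ge-R(\hat x)\ge-\omega .
\]
Thus $\varphi$ is non-decreasing up to $\mu+\omega$.

Take $x_1=\hat x$, $\alpha=R(\hat x)$, and $\beta=\alpha-\eps+\mu-\hat x$. By \eqref{eq:e}, $\beta\ge\chi(\hat x)\ge0$, so $\tau(\hat x)\le\alpha\beta$. Since $\alpha+r(\hat x)=\omega$, the left-hand side of the last condition of \eqref{eq:crit} is $\beta\omega+\omega(\omega-\beta-\eps)\le\omega^2$.
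\end{proof}

\begin{proposition}\label{prop:eq}
Let $A\ge0$ be log-concave with positive mean. If $\kappa(A)\le\gamma(A)$, then $A^*$ is $\gamma(A)$-regular.
\end{proposition}
\begin{proof}
Starred symbols refer to $A^*$ and the others to $A$. Write $\gamma=2s$ and $z=x-\mu$, so that $x-\mu^*=z+s$. For $x>0$ with $k(x)>0$, abbreviate $m=m(x)$ and $v=v(x)$, and let
\[
\lambda=\frac{f(x)}{k(x-\eps)},\qquad J=\int_{y\ge x}(y-\mu^*)\frac{k(y)}{k(x)}\,dy=(z+s)m+v .
\]
Then $\tau^*(x-\eps)=Jk(x)/k(x-\eps)$, so $J\ge0$. Since $\nabla k=-f$, equation \eqref{eq:ode} for $A^*$ shows that $\varphi^*(x)=\tau^*(x)+2s(x-\mu^*)$ satisfies
\[
\nabla\varphi^*(x)=\lambda J-(z-s).
\]
This is non-negative when $z\le s$. Consider now the points with $z>s$, which belong to $I$.

\emph{Case 1: $\delta\le2s$.} We have $\tau(y)\ge\tau(x)-2s(y-x)$ for $y\ge x$ in $I$. Therefore
\[
k(x)(zm+2v+\eps m)=\EE[(A-\mu)(A-x)_+]=\int_{y\ge x}K(y)\,dy\ge\tau(x)k(x-\eps)-2s\,k(x)m .
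\]
Also $\tau(x)k(x-\eps)=K(x)/\lambda=k(x)(z+m)/\lambda$. With \eqref{eq:v}, this gives $(z+m)/\lambda\le(z+2s)m+v+m^2$. We multiply by $z-s\in(0,z]$ and use $(z-s)(z+2s)\le z(z+s)$ to get
\[
(z-s)(z+m)/\lambda\le z(z+s)m+zv+zm^2=zJ+zm^2\le(z+m)J .
\]
Hence $\varphi^*$ is non-decreasing everywhere, and $A^*$ is $2s$-regular.

\emph{Case 2: $\omega\le2s$.} Let $\hat x$ be a mode of $A$, and let $\bar f=\sup_{y\ge x}f(y)$. We have
\[
k(x-\eps)k(x)=\int_{y\ge x}k(y)\big(f(y)+f(y+\eps)\big)\,dy\le2\bar f\,k(x)m ,
\]
so that $\lambda J\ge\lambda m(z+s)\ge(z+s)f(x)/(2\bar f)$.

If $x\ge\hat x$, then $\bar f=f(x)$ and $\lambda J\ge(z+s)/2$, which is at least $z-s$ for $z\le3s$. If $x<\hat x$, then $\bar f=1/\omega$, and \eqref{eq:e} gives $z\le\EE(x-A)_+=e(x)R(x)f(x)\le\omega^2f(x)$. In that case
\[
\lambda J\ge\frac{z(z+s)}{2\omega}\ge\frac{z(z+s)}{4s}\ge z-s ,
\]
because $z^2-3sz+4s^2\ge0$. Thus $\varphi^*$ is non-decreasing to the left of $\hat x$, and also up to $\mu+3s=\mu^*+4s$. If $k(\hat x)=0$, it is non-decreasing on the whole support of $A^*$, and we are done.

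Otherwise, we apply Proposition \ref{prop:crit} to $A^*$ with $d=2s$, $\bar z=4s$, $x_1=\hat x$, and
\[
\beta=r^*(\hat x)=m(\hat x)-\eps,\qquad\alpha=\beta+\eps+\hat x-\mu^*=\EE[A\mid A>\hat x]-\mu^*\ge0 .
\]
By \eqref{eq:v}, $\tau^*(\hat x)=(\hat x-\mu^*)\beta+v(\hat x)\le\alpha\beta$. In the rest of the proof, $e,\bar e,R,r$ are evaluated at $\hat x$. We have $\beta\le m(\hat x-\eps)-\eps=\bar e\le r\le\omega\le2s$. Splitting $\hat x-A$ into its positive and negative parts and using \eqref{eq:e} and $r+\eps\le\omega$, we get
\[
\hat x-\mu+2\bar e=\frac{eR}{\omega}+\bar e\left(2-\frac{r+\eps}{\omega}\right)\le\frac{(R-\eps)R-r(r+\eps)}{R+r}+2r=\omega-\eps .
\]
Hence $\alpha+\beta=s+\eps+\hat x-\mu+2\beta\le s+\omega\le3s$. The last condition of \eqref{eq:crit} follows:
\[
\beta(\alpha+\beta)+2s(\alpha-\eps)\le3s\beta+2s(3s-\beta)=6s^2+s\beta\le8s^2=d\bar z .\qedhere
\]
\end{proof}

\subsection{Sufficient conditions}

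We can now prove the main result.

\begin{proposition}\label{prop:main}
Let $S$ be a set of customers with independent log-concave demands, and let $\kappa_S=\max_{i\in S}\kappa_i$. The set $S$ respects the monotonicity condition in each of the following cases:
\begin{itemize}
\item[(i)] $\mu(S)\le Q$ and $\kappa_S\le\gamma_j$ for all $j\in S$;
\item[(ii)] $\mu(S)+\kappa_S\le Q$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $d=\kappa_S$. When $d=0$, case (i) is contained in case (ii), so we assume $d>0$ in case (i). Fix $a$, $b$, $\tilde S$, and $l$, and let $S'=\tilde S\cup\{a,b\}$. Write the RV of Proposition \ref{prop:red} as $T=\sum_{i\in S'}X_i$, with $X_i=\xi_i$ for $i\in\tilde S$ and $X_j=\xi_j^*$ for $j\in\{a,b\}$. Let $\tau_i$ be the Stein kernel of $X_i$.

We give the weight $\eta_i=1$ to each $i\in\tilde S$. For $j\in\{a,b\}$, we set $\eta_j=d/\gamma_j\in(0,1]$ in case (i) and $\eta_j=0$ in case (ii). Define
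\[
\Lambda(u)=\sum_{i\in S'}\eta_i\,\EE_u\tau_i(X_i)\ge0,\qquad\Gamma(u)=\sum_{i\in S'}\eta_i\,(\EE_uX_i-\EE X_i).
\]
These functions have three properties.

First, $\Lambda(u)+du=\sum_i\EE_u[\eta_i\tau_i(X_i)+dX_i]$ is non-decreasing on $U_T$. For the terms of $\tilde S$, this is Proposition \ref{prop:reg}. For $j\in\{a,b\}$, the term equals $\eta_j\EE_u[\tau_j(X_j)+\gamma_jX_j]$ in case (i), and Proposition \ref{prop:eq} applies. In case (ii), it equals $d\,\EE_uX_j$, which is non-decreasing.

Second, $\Gamma(u)\ge d$ and $\Gamma(u)>0$ for all $u\in U_T$ with $u\ge Q$. Indeed, $\sum_i\EE_uX_i=u$ and $\EE X_j=\mu_j-\gamma_j/2$ for $j\in\{a,b\}$, so
\[
\Gamma(u)=u-\mu(S')+\sum_{j\in\{a,b\}}\left((1-\eta_j)(\mu_j-\EE_uX_j)+\frac{\eta_j\gamma_j}2\right).
\]
Proposition \ref{prop:tail} gives $\mu_j-\EE_uX_j>0$. In case (i), each term of the sum is at least $d/2>0$. In case (ii), the sum is positive and $u-\mu(S')\ge d$.

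Third, conditioning on $T-X_i$ shows that $f_T(u)\EE_u\tau_i(X_i)=\EE[(X_i-\EE X_i)\mathbf 1\{T>u\}]$. Hence, for $u_0<u_1$ in $U_T$,
\begin{equation}\label{eq:bal}
\Lambda(u_0)f_T(u_0)-\Lambda(u_1)f_T(u_1)=\int_{u_0<u\le u_1}\Gamma(u)f_T(u)\,du .
\end{equation}

Suppose that \eqref{eq:mono} fails, so that $\nabla f_T(lQ)>0$. The support of $T$ starts at a point that is at most $\mu(\tilde S)<Q$. In the discrete setting, take $u_0=lQ-1$ and $u_1=lQ$. In the continuous setting, take $u_0=lQ$ and let $u_1$ be the smallest mode of $T$. In both, $u_0<u_1$ belong to $U_T$, and every $u$ in the integral satisfies $u\ge Q$ and $f_T(u)>f_T(u_0)$. By the second property, the right-hand side of \eqref{eq:bal} is strictly larger than $d(u_1-u_0)f_T(u_0)$. By the first, the left-hand side is at most $(\Lambda(u_0)-\Lambda(u_1))f_T(u_0)\le d(u_1-u_0)f_T(u_0)$. This is a contradiction.
\end{proof}

Case (i) can be checked for a whole instance by comparing $\max_{i\in N}\kappa_i$ with $\min_{j\in N}\gamma_j$. We also have the general bound
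\begin{equation}\label{eq:sigma}
\kappa_i\le\omega(\xi_i)\le\sqrt{12\sigma_i^2+\eps}.
\end{equation}
Indeed, among densities bounded by $1/\omega$, the least variance is that of the uniform density, $\omega^2/12$. In the discrete setting, this is applied to $\xi_i$ plus an independent uniform RV on $[0,1]$ \citep[see][]{bobkov2022}. A reserve of $\max_i\sqrt{12\sigma_i^2+\eps}$ therefore suffices for all log-concave demands, however many customers a route contains.

In the next proposition, binomial distributions have a success probability in $(0,1)$, and negative binomial distributions have a real shape parameter at least one.

\begin{proposition}\label{prop:fam}
A set $S$ with $\mu(S)\le Q$ respects the monotonicity condition in each of the following cases:
\begin{itemize}
\item[(a)] the demands are log-concave and $\min_{i\in S}\mu_i\ge(2+\sqrt3)\max_{i\in S}\sigma_i$;
\item[(b)] each demand is a gamma RV with shape at least one or a normal RV conditioned to be non-negative;
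\item[(c)] each demand is binomial, Poisson, or negative binomial, and $D_j-D_i\le\mu_j$ for all $i,j\in S$.
\end{itemize}
\end{proposition}
\begin{proof}
All these distributions are log-concave. We verify case (i) of Proposition \ref{prop:main}.

(a) Let $\sigma=\max_i\sigma_i$. Then $\gamma_j\ge(2+\sqrt3)\sigma+\eps-(2-\sqrt3)\sigma=\sqrt{12}\,\sigma+\eps$, which is at least $\kappa_S$ by \eqref{eq:sigma}.

(b) A gamma RV with rate $\lambda$ has $\tau(x)=x/\lambda$. Conditioning $\mathcal N(\mu_0,\sigma_0^2)$ to be non-negative gives a mean $\mu\ge\mu_0$ and the kernel $\tau(x)=\sigma_0^2-(\mu-\mu_0)r(x)$. Both kernels are non-decreasing, so $\kappa_S=0\le\gamma_j$.

(c) These distributions satisfy $Dxf(x)=(\mu+(D-1)(x-1))f(x-1)$. Hence $\nabla[(\mu+(D-1)x)f(x)]=-(x-\mu)f(x)$, which gives $\tau(x)=\mu+(D-1)x$. Thus $\kappa_i\le(1-D_i)_+$. The hypothesis states that $1-D_i\le\mu_j+1-D_j=\gamma_j$, and we know that $\gamma_j\ge0$.
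\end{proof}

The condition in (c) holds for any combination of Poisson and negative binomial demands, since these have $1\le D_i\le1+\mu_i$. It also holds for any combination of Poisson and binomial demands with means at least one.

The next proposition covers demands that consist of different numbers of i.i.d.\ orders. Its first statement is the property conjectured by \cite{kreimer1990}, for the class of log-concave distributions.

\begin{proposition}\label{prop:iid}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ non-negative log-concave RVs with mean $\mu>0$ and partial sums $Z_j$, where $Z_0=0$. Let $P_u(j)=\PP(Z_{j-1}\le u<Z_j)$, with $u$ an integer in the discrete setting. Then $P_u(j)\ge P_u(j-1)$ whenever $2\le j\le u/\mu$. Consequently, if each demand $\xi_i$ is distributed as $Z_{\rho_i}$ for some integer $\rho_i\ge1$, then every $S$ with $\mu(S)\le Q$ respects the monotonicity condition.
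\end{proposition}
\begin{proof}
We begin with the discrete setting. The symbols $f,k,K$ refer to $\zeta_1$, and $f_j$ is the density of $Z_j$. We may assume $f(0)>0$. Indeed, if the support starts at $y>0$, we give the weight $f(y)t^{y-x}$ to each $x\in\{0,\dots,y-1\}$ and normalize. For small $t>0$, this preserves log-concavity and lowers the mean, and we can let $t\to0$ at the end. With $f(0)>0$, the function $K(x)/k(x)=\EE[\zeta_1-\mu\mid\zeta_1>x]$ is positive and non-decreasing on $\{x\ge0:k(x)>0\}$.

Let $\mathcal E=\{Z_{j-1}\le u<Z_j\}$ and $w(x)=f_{j-1}(u-x)-f_{j-2}(u-x)$. Then
\begin{equation}\label{eq:w}
\sum_{x\ge0}k(x)w(x)=P_u(j)-P_u(j-1),\qquad\sum_{x\ge0}K(x)w(x)=\EE[(\zeta_1-\mu)\mathbf 1_{\mathcal E}].
\end{equation}
The second identity holds because $\sum_xK(x)f_{i-1}(u-x)=\EE[(\zeta_1-\mu)\mathbf 1\{Z_i>u\}]$ for $i\ge1$.

We show that the second sum is non-negative. Let $Y=u-Z_{j-1}$. For $x,y\ge0$, we have $\PP(\mathcal E,\zeta_1=x,Y=y)=f(x)k(y)f_{j-2}(u-x-y)$. By \eqref{eq:lc}, $f(x)k(y)\ge f(y)k(x)$ for $x>y$. Hence
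\[
\EE[(\zeta_1-Y)\mathbf 1_{\mathcal E}]=\sum_{x>y\ge0}(x-y)\big(f(x)k(y)-f(y)k(x)\big)f_{j-2}(u-x-y)\ge0 .
\]
The event $\mathcal E$ is symmetric in $\zeta_1,\dots,\zeta_{j-1}$, so
\[
j\mu\,\PP(\mathcal E)\le u\,\PP(\mathcal E)=(j-1)\EE[\zeta_1\mathbf 1_{\mathcal E}]+\EE[Y\mathbf 1_{\mathcal E}]\le j\,\EE[\zeta_1\mathbf 1_{\mathcal E}],
\]
as required.

We now compare the two sums. Applying \eqref{eq:lc} to $f_{j-2}$ and averaging over a shift distributed as $\zeta_1$ gives $f_{j-1}(y')f_{j-2}(y)\le f_{j-2}(y')f_{j-1}(y)$ for $y'<y$. Thus $w(x)<0$ implies $w(x')\le0$ for all $x'>x$. If $kw\ge0$ on $x\ge0$, the first sum in \eqref{eq:w} is non-negative. Otherwise, let $x_0\ge0$ be the first point at which $kw<0$. The monotonicity of $K/k$ gives
\[
0\le\sum_{x\ge0}K(x)w(x)\le\frac{K(x_0)}{k(x_0)}\sum_{x\ge0}k(x)w(x),
\]
and the first sum is again non-negative.

In the continuous setting, $\lfloor h\zeta_1\rfloor$ is a discrete log-concave RV with mean at most $h\mu$. We apply the result to the RVs $\lfloor h\zeta_i\rfloor$ and the threshold $\lceil hu\rceil$, and let $h\to\infty$. The probabilities converge because no $Z_i$ has an atom at $u$.

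The last statement follows from the splitting argument of \citet[Proposition 2]{parada2022}. With $\tilde\rho=\sum_{i\in\tilde S}\rho_i$, the two sides of \eqref{eq:mono} are $\sum_{j=1}^{\rho_b}P_{lQ}(\tilde\rho+\rho_a+j)$ and $\sum_{j=1}^{\rho_b}P_{lQ}(\tilde\rho+j)$, and all the arguments are at most $lQ/\mu$.
\end{proof}

Untruncated normal demands can be negative, so they require a different argument.

\begin{proposition}\label{prop:normal}
If $\xi_i\sim\mathcal N(\mu_i,\sigma_i^2)$ with $0<\sigma_i\le\mu_i$ for all $i\in S$, and $\mu(S)\le Q$, then $S$ respects the monotonicity condition.
\end{proposition}
\begin{proof}
Let $\psi$ be the standard normal survival function, $V$ the variance of $\xi(\tilde S)$, and $y=lQ-\mu(\tilde S)-\mu_a-\mu_b\ge0$. The left-hand side of \eqref{eq:mono} minus its right-hand side is
\[
G(V,y)=\psi\bigg(\frac y{\sqrt{V+\sigma_a^2+\sigma_b^2}}\bigg)-\psi\bigg(\frac{y+\mu_b}{\sqrt{V+\sigma_a^2}}\bigg)-\psi\bigg(\frac{y+\mu_a}{\sqrt{V+\sigma_b^2}}\bigg)+\psi\bigg(\frac{y+\mu_a+\mu_b}{\sqrt V}\bigg),
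\]
where the last term is zero for $V=0$. This function is continuous on $[0,\infty)^2$ and solves the heat equation $\partial_VG=\frac12\partial_y^2G$ for $V>0$. It tends to zero as $y\to\infty$, uniformly for bounded $V$. By the maximum principle, it suffices to prove $G\ge0$ for $V=0$ and for $y=0$.

For $V=0$, let $z=y/\sqrt{\sigma_a^2+\sigma_b^2}$ and $t=\sigma_b/\sigma_a$. The log-concavity of $\psi$ gives $\psi(z+t)\le2\psi(z)\psi(t)$, and so
\[
G(0,y)\ge\psi(z)-\psi(z+t)-\psi(z+1/t)\ge\psi(z)\big(1-2\psi(t)-2\psi(1/t)\big).
\]
The function $\frac12-\frac1\pi\arctan t-\psi(t)$ vanishes at $0$ and at infinity. Its derivative has the sign of $(1+t^2)e^{-t^2/2}-\sqrt{2/\pi}$, which is first positive and then negative. The function is thus non-negative. Since $\arctan t+\arctan(1/t)=\pi/2$, we get $\psi(t)+\psi(1/t)\le1/2$.

For $y=0$, $G$ is decreasing in $\sigma_a$ and $\sigma_b$, so we may assume $\sigma_a=\mu_a$ and $\sigma_b=\mu_b$. Let $t=V^{-1/2}$. Then $G\to0$ as $t\to0$. Using $(1+x)^{-3/2}\ge e^{-3x/2}$ for $x\ge0$, we obtain
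\begin{align*}
\sqrt{2\pi}\,\frac{dG}{dt}&=\sum_{(i,j)\in\{(a,b),(b,a)\}}\frac{\mu_j}{(1+t^2\mu_i^2)^{3/2}}\exp\left(\frac{-t^2\mu_j^2}{2(1+t^2\mu_i^2)}\right)-(\mu_a+\mu_b)e^{-t^2(\mu_a+\mu_b)^2/2}\\
&\ge\mu_be^{-t^2(\mu_b^2+3\mu_a^2)/2}+\mu_ae^{-t^2(\mu_a^2+3\mu_b^2)/2}-(\mu_a+\mu_b)e^{-t^2(\mu_a+\mu_b)^2/2}.
\end{align*}
This is non-negative by Jensen's inequality, because $\mu_b(\mu_b^2+3\mu_a^2)+\mu_a(\mu_a^2+3\mu_b^2)=(\mu_a+\mu_b)^3$.
\end{proof}

The earlier hypotheses, $\mu_i\in\mathbb N$ and a common $D\le1$, imply $\sigma_i\le\mu_i$. Proposition \ref{prop:normal} also covers the benchmark of \cite{jabali2014}, in which $\mu_i=3\sigma_i$. For these instances, \cite{parada2022} verified \eqref{eq:mono} numerically for $l\le3$.

\subsection{Counterexamples}

The first counterexample shows that the condition of Proposition \ref{prop:fam}(c) cannot be weakened. In particular, $\gamma_j$ cannot be replaced by a larger multiple of itself in Proposition \ref{prop:main}(i).

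\begin{proposition}\label{prop:nec}
Consider two distributions $i$ and $j$ from the families of Proposition \ref{prop:fam}(c) such that $D_j-D_i>\mu_j$. There is an instance that uses only these two distributions and has a feasible path $p=(a,p')$ through all its customers with $\cQ(p)<\cQ(p')$.
\end{proposition}
\begin{proof}
We have $q:=1-D_i>\gamma_j\ge0$, so distribution $i$ is $\mathrm{Bin}(n_i,q)$. Let $\eta=(q-\gamma_j)/3$. For any real $\mu$, infinitely many positive integers $h$ satisfy $\lceil h\mu\rceil-h\mu<\eta$. Fix such an integer $h_0\ge3$ for $\mu_j$, and let $h\to\infty$ through such integers for $\mu_i$. Take $h$ customers of type $i$ and $h_0$ of type $j$, and set $Q=\lceil h\mu_i\rceil+\lceil h_0\mu_j\rceil\ge\mu(N)$. Let $a,b,b'$ be distinct customers of type $j$, and let $\tilde S=N\setminus\{a,b\}$.

The RV of Proposition \ref{prop:red} is $T=B+W$, where $B\sim\mathrm{Bin}(hn_i,q)$ and $W$ is log-concave with a distribution that does not depend on $h$. Since $\EE T=\mu(N)-\gamma_j$, we have $0\le Q-\EE T<q-\eta$. The identity that precedes \eqref{eq:bal} shows that the Stein kernel of $T$ is
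\[
\tau_T(u)=\EE_u[\tau_B(B)+\tau_W(W)]=q(hn_i-u)+\EE_u[\tau_W(W)+qW].
\]
Let $u\in\{Q-1,Q\}$, so that $u-\EE B$ is bounded. By the local limit theorem, $\sqrt h\,\PP(B=u-w)$ is bounded uniformly in $h$ and $w$, and it converges for each fixed $w$ to the same positive constant. By dominated convergence, $\sqrt hf_T(u)$ converges to this constant, and the last expectation converges to $\EE[\tau_W(W)+qW]$. Hence $\nabla\tau_T(Q)\to-q$ and $\tau_T(Q-1)=O(h)$. Equation \eqref{eq:ode} now gives
\[
\tau_T(Q-1)\nabla f_T(Q)=-\big(Q-\EE T+\nabla\tau_T(Q)\big)f_T(Q)\ge(\eta-o(1))f_T(Q).
\]
Thus $\nabla f_T(Q)\ge Ch^{-3/2}$ for some $C>0$ and all large $h$.

Place $b$ and $b'$ at distance one from the depot and all the other customers at the depot. Let $p'$ start at $b'$, end at $b$, and visit every customer except $a$. Its two orientations have the same cost. By \eqref{eq:rec} and Proposition \ref{prop:red},
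\[
\frac{\cQ(p)-\cQ(p')}2\le-\mu_j^2Ch^{-3/2}+\sum_{l\ge1}\PP(\xi_a+\xi_{b'}>lQ)+\sum_{l\ge2}\PP(\xi(N)>lQ).
\]
Both sums are $O(h^{-2})$ by Markov's inequality. For the first we use the second moment of $\xi_a+\xi_{b'}$. For the second we use the fourth central moment of $\xi(N)$, which is $O(h^2)$. The right-hand side is therefore negative for large $h$.
\end{proof}

\begin{proposition}\label{prop:sharp}
Proposition \ref{prop:main}(ii) becomes false if $\kappa_S$ is replaced by $c\kappa_S$ with $0\le c<1$. Proposition \ref{prop:normal} becomes false if $\sigma_i\le\mu_i$ is replaced by $\sigma_i\le c\mu_i$ with $c>1$.
\end{proposition}
\begin{proof}
For the first claim, let $\tilde S$ contain one customer whose density is proportional to $e^x$ on $[0,L]$. Let $\xi_a$ and $\xi_b$ be uniform on $[0,\eta]$ with $\eta=(1-c)/3$, and let $Q=L-\eta$. Then $\kappa_S\le1$ and $\mu(S)=L-1+\eta+o(1)$, so $\mu(S)+c\kappa_S\le Q$ for large $L$. However, $f_T(u)$ is proportional to $e^u$ on $(2\eta,L)$, so \eqref{eq:mono} fails by Proposition \ref{prop:red}.

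For the second claim, take $h$ customers with demands $\mathcal N(1,c^2)$ and $Q=h$. With $V=(h-2)c^2$, the expansion $\psi(z)=\frac12-(z-z^3/6)/\sqrt{2\pi}+O(z^5)$ gives $\sqrt{2\pi}\,G(V,0)=(1-c^2)V^{-3/2}+O(V^{-5/2})$. This is negative for large $h$.
\end{proof}

\section{Disaggregated integer L-shaped method}\label{sec:dl}

The master problem of \cite{parada2022} replaces $\cQ(x)$ by $\sum_{i\in N}\theta_i$, with $\theta\ge0$. It imposes the following path cuts and set cuts:
\begin{align}
\sum_{i\in N(p)}\theta_i&\ge\cQ(p)\big(x(p)-|N(p)|+2\big)&&\text{for feasible paths }p,\label{eq:pcut}\\
\sum_{i\in S}\theta_i&\ge L(S)\big(x(S)-|S|+m_S+1\big)&&\text{for non-empty }S\subseteq N.\label{eq:scut}
\end{align}
Here $L(S)\ge0$ is any lower bound on the total recourse cost of $m_S$ feasible paths that partition $S$. We call the master problem \emph{exact} if, for every first-stage solution $x$, the least feasible value of $\sum_i\theta_i$ is $\cQ(x)$.

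\begin{proposition}\label{prop:dl}
The master problem is exact in each of the following cases:
\begin{itemize}
\item[(a)] the demands are log-concave and $\max_{i\in N}\kappa_i\le\min_{j\in N}\gamma_j$, as in the three cases of Proposition \ref{prop:fam};
\item[(b)] the demands are log-concave and $\bar Q\le Q-\max_{i\in N}\kappa_i$;
\item[(c)] the demands are sums of i.i.d.\ copies of one non-negative log-concave RV;
\item[(d)] the demands are normal with $0<\sigma_i\le\mu_i$.
\end{itemize}
Moreover, let $\mathcal F$ be any collection of distributions from the families of Proposition \ref{prop:fam}(c). The master problem is exact for all instances with demands from $\mathcal F$ if and only if $D_j-D_i\le\mu_j$ for all $i,j\in\mathcal F$.
\end{proposition}
\begin{proof}
In each case, the instance has the monotonicity property by Proposition \ref{prop:main}, \ref{prop:iid}, or \ref{prop:normal}. That this property implies exactness is due to \cite{parada2022} and \cite{legault2025}. For completeness, we give a short argument based on the disaggregation used by \cite{ota2025}.

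The cuts \eqref{eq:pcut} of the routes of $x$ imply $\sum_i\theta_i\ge\cQ(x)$. Conversely, give each route its best orientation, and let $\theta_i$ be the term of customer $i$ in \eqref{eq:rec}. Then $\sum_i\theta_i=\cQ(x)$. By \eqref{eq:mono}, deleting predecessors of $i$ one at a time cannot increase its term. Hence $\theta\ge0$, and $\sum_{i\in N(p)}\theta_i\ge\cQ(p)$ for every path $p$ that appears consecutively in a route. These are the only paths for which the factor in \eqref{eq:pcut} is positive, and it then equals one. If the factor in \eqref{eq:scut} is positive, it equals one and $x$ splits $S$ into exactly $m_S$ such paths. Adding their inequalities gives $\sum_{i\in S}\theta_i\ge L(S)$.

In the last statement, sufficiency is a special case of (a). For necessity, take the single-route solution $(0,p,0)$ in the instance of Proposition \ref{prop:nec}. The cut of $p'$ forces $\sum_i\theta_i\ge\cQ(p')>\cQ(p)$.
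\end{proof}

\section{Conclusion}\label{sec:conc}

This paper shows that the DL-shaped method does not need the customers to share a parameter, or even a parametric family. For log-concave demands, its exactness under the DTD policy follows from the single comparison $\max_i\kappa_i\le\min_j\gamma_j$, or from a capacity reserve of $\max_i\kappa_i$. The comparison characterizes the admissible combinations of binomial, Poisson, and log-concave negative binomial distributions. It can be dropped when the demands are built from a common log-concave order size.

Two questions remain open. For general log-concave distributions, our condition is sufficient but not necessary, and we do not claim that the constant $2+\sqrt3$ is optimal. Distributions that are not log-concave, such as the lognormal, fall outside the conditioning argument used here and would require other tools.

\end{document}
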